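# A short proof of the representer theorem for nonnegative operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegativity of the input-output operator is a necessary condition for a system to be passive. Shali and van Waarde proved a representer theorem that reduces the identification of such an operator to a finite-dimensional problem. In this paper, we prove their theorem in a few lines and without auxiliary lemmas, by solving a single linear equation for the Gram operator. The same equation shows that a minimizer always exists, yields the semidefinite formulation, and extends the theorem to infinite-dimensional input spaces when the Gram operator has closed image. An example shows that this last condition cannot be dropped.

## I. Introduction

Kernel methods treat system identification as an optimization problem over a Hilbert space that is usually infinite-dimensional [1]. They are practical because of the representer theorem [2], [3], by which a minimizer is described by finitely many coefficients. Additional work is needed when the model must have a physical property, such as passivity, that is not preserved by linear combinations.

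Shali and van Waarde [4] addressed this issue for nonnegative input-output operators, building on the sum of squares model of Marteau-Ferey, Bach and Rudi [5]. Their model is parametrized by a nonnegative, not necessarily self-adjoint, operator on a feature space. Their main result [4, Theorem 1] is a representer theorem for the associated least squares problem with operator norm regularization. Related theorems concern spectral regularization of unconstrained operators [6], positive semidefinite matrix-valued functions [7], and port-Hamiltonian systems with Hilbert–Schmidt regularization [8].

The established argument, used in [4] and [5], has two stages. First, a candidate operator is compressed by the orthogonal projection onto the span of the features of the data. Second, the compressed operators are shown to be exactly those with a nonnegative coefficient matrix. In [4], these stages take three lemmas, including an expansion of the projection in an orthonormal basis.

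In this paper, we write down the coefficient matrix directly, using a solution of the normal equations, and compare costs by substitution. The second stage then disappears, and the first reduces to three one-line computations. The ingredients are classical, and the comparison operator is the same as in the earlier proofs, as we explain after the proof. Our contribution is the shorter argument and the consequences that we draw from it.

We fix notation in Section II and recall the problem in Section III. Section IV contains the complete proof of the theorem. Sections V and VI give consequences and a counterexample, and Section VII concludes the paper.

## II. Notation and preliminaries

All Hilbert spaces are real, and $[n]=\{1,\dots,n\}$. We write $\mathscr B(\mathcal U,\mathcal W)$ for the bounded linear operators from $\mathcal U$ to $\mathcal W$, equipped with the operator norm, and set $\mathscr B(\mathcal U)=\mathscr B(\mathcal U,\mathcal U)$. The adjoint of $B$ satisfies $\|B^*\|=\|B\|$ and $\|B^*B\|=\|B\|^2$. For vectors $v,w$, the symbol $vw^*$ stands for the operator $z\mapsto\langle w,z\rangle v$.

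A map $G:\mathcal U\to\mathcal U$ is *nonnegative* if $\langle Gu,u\rangle\ge0$ for all $u$. The nonnegative elements of $\mathscr B(\mathcal U)$ form a closed cone $\mathscr B^+(\mathcal U)$. They are not required to be self-adjoint. If $Q$ is nonnegative, then so is $BQB^*$, because $\langle BQB^*x,x\rangle=\langle QB^*x,B^*x\rangle$.

## III. Problem formulation

Let $\mathcal U$ and $\mathcal W$ be Hilbert spaces, let $\phi:\mathcal U\to\mathscr B(\mathcal U,\mathcal W)$ be a feature map, and let $\gamma>0$. Each $Q\in\mathscr B^+(\mathcal W)$ defines a nonnegative model $Gu=\phi(u)^*Q\phi(u)u$. Given data $(u_i,y_i)\in\mathcal U\times\mathcal U$, $i\in[n]$, its misfit and cost are

$$
L(Q)=\sum_{i=1}^n\|\phi(u_i)^*Q\phi(u_i)u_i-y_i\|^2,\qquad J(Q)=L(Q)+\gamma\|Q\|.
$$

The identification problem of [4] is

$$
\min_{Q\in\mathscr B^+(\mathcal W)}J(Q). \tag{1}
$$

Define

$$
\Phi=\begin{bmatrix}\phi(u_1)&\cdots&\phi(u_n)\end{bmatrix}\in\mathscr B(\mathcal U^n,\mathcal W),
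$$

and let $K=\Phi^*\Phi$ be the Gram operator. The reduced problem is

$$
\min_{M\in\mathscr B^+(\mathcal U^n)}J(\Phi M\Phi^*). \tag{2}
$$

Note that $\Phi M\Phi^*$ is feasible for (1) whenever $M$ is feasible for (2). Note also that $L(Q)$ is determined by $\Phi^*Q\Phi$, whose diagonal blocks are the operators $\phi(u_i)^*Q\phi(u_i)$.

## IV. Representer theorem for nonnegative operators

In this section, we prove [4, Theorem 1]. To reproduce the misfit of a given $Q$, we look for $M$ with $KMK=\Phi^*Q\Phi$. This suggests taking $M=RQR^*$, where $R$ solves $KR=\Phi^*$. The proof consists of checking that this choice works.

**Theorem 1.** *Let $\mathcal U$ be finite-dimensional. Then (1) has a solution if and only if (2) has a solution. Moreover, if $M$ solves (2), then $\Phi M\Phi^*$ solves (1).*

*Proof.* The operator $K$ maps the finite-dimensional space $\mathcal X=\operatorname{im}\Phi^*$ into itself. It is injective there: if $x=\Phi^*w$ and $Kx=0$, then $\|\Phi x\|^2=\langle Kx,x\rangle=0$, hence $\|x\|^2=\langle\Phi x,w\rangle=0$. Therefore, $R=(K|_{\mathcal X})^{-1}\Phi^*\in\mathscr B(\mathcal W,\mathcal U^n)$ is well defined and

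$$
KR=\Phi^*. \tag{3}
$$

It follows that $\|\Phi R\|\le1$, since

$$
\|\Phi R\|^2=\|R^*KR\|=\|R^*\Phi^*\|=\|\Phi R\|.
$$

For $Q\in\mathscr B^+(\mathcal W)$, let $M_Q=RQR^*\in\mathscr B^+(\mathcal U^n)$. Then

$$
\Phi^*(\Phi M_Q\Phi^*)\Phi=(KR)Q(KR)^*=\Phi^*Q\Phi,
$$

$$
\|\Phi M_Q\Phi^*\|=\|(\Phi R)Q(\Phi R)^*\|\le\|Q\|.
$$

Thus, the misfit is unchanged and the norm does not increase, so that

$$
J(\Phi M_Q\Phi^*)\le J(Q). \tag{4}
$$

If $Q$ solves (1), then $J(\Phi M_Q\Phi^*)\le J(Q)\le J(\Phi M\Phi^*)$ for every feasible $M$, hence $M_Q$ solves (2). If $M$ solves (2), then $J(\Phi M\Phi^*)\le J(\Phi M_Q\Phi^*)\le J(Q)$ for every feasible $Q$, hence $\Phi M\Phi^*$ solves (1). ∎

No assumption was made on the rank of $K$ or the dimension of $\mathcal W$.

To relate the proof to earlier work, note that (3) is the system of normal equations for least squares approximation by elements of $\operatorname{im}\Phi$. The operator $R$ is the Moore–Penrose inverse [9] of $\Phi$, and $\Phi R$ is the orthogonal projection $\Pi$ onto $\operatorname{im}\Phi$. Hence, $\Phi M_Q\Phi^*$ is the compression $\Pi Q\Pi$ used in [4], [5]. The proof needs none of these facts. Because the comparison operator is defined through its coefficients, it has the required form from the start. There is no need to expand $\Pi$ in a basis, as in [4, Lemma 2], or to characterize the set of all compressions, as in [4, Lemma 3].

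## V. Consequences

In this section, we draw three further conclusions from (3). None of them is needed for Theorem 1.

### A. Existence of a solution

The question of whether (1) has a solution is left open in [4]. We answer it by the usual compactness argument, which is used for other regularizers in, e.g., [8].

**Corollary 1.** *If $\mathcal U$ is finite-dimensional, then both (1) and (2) have a solution.*

*Proof.* Let $(Q_j)$ be a minimizing sequence for (1). It is bounded because $\gamma\|Q_j\|\le J(Q_j)$. Hence, $M_{Q_j}=RQ_jR^*$ is bounded in the finite-dimensional space $\mathscr B(\mathcal U^n)$, and a subsequence converges to some $M\in\mathscr B^+(\mathcal U^n)$. By (4) and continuity of $J$, we have $J(\Phi M\Phi^*)\le\lim_jJ(Q_j)$. Therefore, $\Phi M\Phi^*$ solves (1) and $M$ solves (2). ∎

### B. Computational aspects

The misfit in (2) is a convex quadratic function of $KMK$. To obtain the semidefinite program of [4, Corollary 2], the norm must also be expressed in terms of $K$. In [4], this is done by way of the square root of $K$. Equation (3) gives the result directly.

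**Corollary 2.** *Let $\mathcal U$ be finite-dimensional, $M\in\mathscr B(\mathcal U^n)$ and $p\ge0$. Then $\|\Phi M\Phi^*\|\le p$ if and only if*

$$
\begin{bmatrix}pK&KMK\\KM^*K&pK\end{bmatrix}\ \text{is nonnegative.} \tag{5}
$$

*Proof.* The norm bound is equivalent to

$$
2\langle\Phi M\Phi^*v,w\rangle\le p(\|v\|^2+\|w\|^2)\quad\text{for all }v,w\in\mathcal W, \tag{6}
$$

while (5) is equivalent to

$$
2\langle MKx,Kz\rangle\le p(\|\Phi x\|^2+\|\Phi z\|^2)\quad\text{for all }x,z\in\mathcal U^n. \tag{7}
$$

Taking $v=\Phi x$ and $w=\Phi z$ in (6) gives (7). Taking $x=Rv$ and $z=Rw$ in (7) gives (6), due to (3) and $\|\Phi R\|\le1$. ∎

### C. Infinite-dimensional input spaces

In the proof of Theorem 1, the dimension of $\mathcal U$ matters only for solving (3). This leads to the following extension.

**Corollary 3.** *The conclusions of Theorem 1 hold for any Hilbert space $\mathcal U$, provided that $\operatorname{im}K$ is closed. In particular, they hold if $\phi(u)^*\phi(v)=k_0(u,v)I$ for a scalar kernel $k_0$.*

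*Proof.* Since $K$ is self-adjoint with closed image, it maps $(\ker K)^\perp$ bijectively onto itself. The inverse is bounded by the open mapping theorem. Since $\ker K=\ker\Phi$, we have $\operatorname{im}\Phi^*\subset(\ker K)^\perp$. Hence, (3) has a bounded solution and the rest of the proof of Theorem 1 applies unchanged.

For a scalar kernel, diagonalizing the symmetric matrix $[k_0(u_i,u_j)]$ shows that $K$ is orthogonally equivalent to $\operatorname{diag}(\lambda_1I,\dots,\lambda_nI)$, which has closed image. ∎

The Gaussian, Laplacian and bilinear kernels considered in [4] are all of this scalar form.

## VI. Illustrative example

In this section, we show that Corollary 3 fails without the condition on $K$. Let $\mathcal U=\mathcal W$ be the space of square summable sequences, with standard basis $e_0,e_1,\dots$. Take the constant feature map $\phi(u)=A$, where $Ae_0=e_0$ and $Ae_t=e_t/t$ for $t\ge1$. The operator $A$ is self-adjoint and injective. The vector $b=\sum_{t\ge2}e_t/t$ satisfies $\|b\|<1$ and $b\notin\operatorname{im}A$. Let $\gamma=2$, $n=2$ and

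$$
(u_1,y_1)=(e_0,2e_0),\qquad(u_2,y_2)=(e_1,Ab).
$$

For any $Q\in\mathscr B(\mathcal W)$, writing $q=\langle Qe_0,e_0\rangle$ and using $\|Q\|\ge q$, we obtain

$$
J(Q)\ge(q-2)^2+2q+\|A(Qe_1-b)\|^2\ge3+\|A(Qe_1-b)\|^2. \tag{8}
$$

For $c$ orthogonal to $e_0$ and $e_1$, define

$$
Q_c=e_0e_0^*+ce_1^*-e_1c^*.
$$

This operator is nonnegative since $\langle Q_cw,w\rangle=\langle e_0,w\rangle^2$. It satisfies $Q_ce_0=e_0$ and $Q_ce_1=c$. If $\|c\|\le1$, then Bessel's inequality gives $\|Q_c\|=1$, hence

$$
J(Q_c)=3+\|A(c-b)\|^2.
$$

In view of (8), the operator $Q_b$ solves (1), with cost $3$.

Now consider (2), where $\Phi=\begin{bmatrix}A&A\end{bmatrix}$. Since $\Phi M\Phi^*e_1\in\operatorname{im}A$, this vector differs from $b$, and (8) shows that every $M$ has cost greater than $3$. On the other hand, let $d=e_2+\dots+e_N$ and $M=\operatorname{diag}(Q_d,0)$. Then $M$ is nonnegative and $\Phi M\Phi^*=Q_{Ad}$. We have $\|Ad\|<1$ and $Ad\to b$ as $N\to\infty$, so the cost tends to $3$. Consequently, (1) has a solution but (2) does not.

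## VII. Conclusion

We gave a short proof of the representer theorem of Shali and van Waarde. It rests on the observation that, if $KR=\Phi^*$, then $RQR^*$ is a nonnegative coefficient matrix whose cost is at most that of $Q$. The same equation gave the existence of a minimizer, the matrix inequality behind the semidefinite program, and an extension to Gram operators with closed image. As in [4], the identified operator is nonnegative but need not be causal, so imposing passivity requires further work.
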